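# A Renewed Fountain Code Mechanism with Near-Optimal Heavy-Load Delay for Greedy Peers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peers that download whenever they can and leave as soon as they can decode tend to drive a peer-to-peer system into the missing chunk syndrome. Westphal's fountain code mechanism is designed to tolerate such greedy peers up to an arrival rate of $k$ times the server's rate, where $k$ chunks are needed to decode. It leaves open how long a download takes, and what can be done at higher loads with the same $k$.

We work in the continuous-time random contact model with an ideal fountain code. The server occasionally renews its code, so that later chunks cannot be combined with earlier ones, and greedy peers choose among missing chunks in favor of the latest code. For every $k\ge2$ and every positive server rate, this system is stable at every arrival rate $\lambda$, even if the server renews blindly. If $k\ge4$ and the server watches the fraction of empty peers, the mean sojourn time as $\lambda\to\infty$ can be brought within any prescribed margin of $k^2/(k-1)$. No mechanism with the same contacts, greedy or not, has a smaller limit. We also show that for $k\ge4$ the plain fountain mechanism, started from a well-mixed state, keeps this performance for a time exponential in $\lambda$.

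## I. Introduction

Peer-to-peer distribution is meant to let a small server deliver a file to a large audience. Each arriving peer brings its own upload capacity, so the download time should not depend on the demand.

The missing chunk syndrome [2], [3], [4] breaks this promise. Almost all peers come to hold the same chunks and to need one more. Whoever obtains it leaves, and the server ends up carrying the whole load. The known cures ask peers to stay after finishing [5], or to forgo some possible transfers [6]–[9].

Westphal [1] asked whether the server could solve the problem while the peers remain *greedy*: they download at every contact that offers a chunk they lack, and they leave as soon as they can decode. He combined a fountain code with priority for new peers. In a slotted model, he argued that this multiplies the sustainable arrival rate by exactly $k$, the number of chunks needed. A heavier load then requires a finer division of the file. He left the sojourn time for future work. He also reported a simulation, above the threshold, in which the system looks stable for a long time before it fails.

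That simulation suggests a different design. If the healthy state is long-lived, the server only needs a way to recover from a rare failure. We propose that it *renew* the code: it starts a new generation of chunks, which cannot be combined with the old ones. A waiting peer who receives such a chunk cannot leave yet, and so passes the chunk on. Peers need no statistics on the swarm. When several chunks are on offer, they take one from the latest generation.

We prove three results, for fixed $k$ and a fixed positive server rate, in the continuous-time model of Section III.

- For $k\ge2$, the system is stable at every arrival rate $\lambda$, and the mean sojourn time is $O(\log\lambda)$ as $\lambda\to\infty$. The server does not need to observe the swarm.
- For $k\ge4$, the plain fountain mechanism, started from a well-mixed state, keeps about $\lambda k^2/(k-1)$ peers for a time exponential in $\lambda$.
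- For $k\ge4$, a renewal rule based on the fraction of empty peers brings the stationary mean sojourn time, as $\lambda\to\infty$, within any prescribed margin of $k^2/(k-1)$. The rule does not use $\lambda$.

The value $k^2/(k-1)$ is also an asymptotic lower bound for all mechanisms with the same contacts. Under heavy load and for $k\ge4$, nothing is gained by asking peers to linger or to pass up downloads.

Section II reviews earlier work. Section III gives the model and the theorems, and Section IV the proofs. Section V discusses implementation and limitations, and Section VI concludes.

## II. Related Work

In the baseline system, the file has $k$ uncoded chunks, peers arrive empty at rate $\lambda$, and the server uploads to random peers at rate $U$. Hajek and Zhu [2] prove that it is transient when $\lambda>U$. This holds for every piece selection rule that never passes up a useful chunk, and also under network coding. Norros, Reittu and Eirola [4] found the same instability for two chunks. These results do not cover an unlimited sequence of incompatible codes.

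Zhu and Hajek [5] obtain stability at every load when peers stay long enough to upload one more chunk on average. They also propose studying how long an unstable system remains in a good quasi-equilibrium. Theorem III.2 answers this, at heavy load and for $k\ge4$, for the mechanism of [1]. De Souza e Silva et al. [10] study the throughput gained when the server favors the most deprived peers.

The protocols in [6]–[9] suppress some transfers. For mode suppression [8] and its probabilistic variant [9], in which peers know the chunk frequencies, the mean sojourn time is proved to be bounded as $\lambda$ grows. The bound in [9] is a polynomial of degree six in $k$. Times of order $k$ are reported from simulations. We know of no earlier mechanism for this model whose stationary sojourn time is proved to approach the optimum.

Massoulié and Vojnović [11] study mean-field equations close to ours. They give every peer a chunk on arrival, so their server's rate grows with the load.

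Several of our ingredients are borrowed. Each generation is encoded by Krawczyk's version [13] of Shamir's secret sharing [12]. Preferring the latest data is familiar from gossip and live streaming [14], [15]. Our fluid approximation follows Kurtz [16], with a norm that does not depend on the number of chunks. The weights in Section IV-B are reproductive values in the sense of Fisher [17].

## III. Model

We use the continuous-time contacts of [2]. Peers arrive empty according to a Poisson process of rate $\lambda$. Let $S$ be the number of peers and $\alpha_0$ the fraction of them that hold no chunk.

Chunks belong to numbered *generations*. Each generation is an ideal fountain code for the whole file, with an unlimited supply of distinct chunks. A peer can decode exactly when it holds $k$ chunks of a single generation, and it then leaves at once. Section V-B describes such a code.

Each peer has a Poisson clock of rate 1. When it rings, the peer contacts a uniformly random peer, possibly itself. If the contact holds chunks that the peer lacks, the peer downloads one of them instantly. It picks uniformly among those of the latest generation represented among the missing chunks on offer. No chunk is ever discarded or revoked.

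The server has a parameter $\Theta\in(0,\infty)$.

**Definition III.1.** The system is *calm* if $S\ge1$ and $\alpha_0(1-\alpha_0)\ge1/\Theta$. Otherwise it is *congested*.

Empty peers obtain their first chunk from other peers at rate $S\alpha_0(1-\alpha_0)$. Thus $1/(\alpha_0(1-\alpha_0))$ is the sojourn time suggested by Little's law, and $\Theta$ is a target for it.

The server has two Poisson clocks, and all clocks are independent.

- When the *upload clock* rings, at rate $U$, the server gives a previously unissued chunk of the current generation to a uniformly random peer, if there is one.
- When the *renewal clock* rings, at rate 1, the server starts a new generation if the system is congested.

If $\Theta<4$, the system is always congested and the server renews blindly. By the *plain mechanism* we mean the system with one generation and no renewals.

The state records the peers' chunks, the order of their generations and which generation is current, up to renaming. This is a nonexplosive Markov chain on a countable set. We keep the states reachable from the empty one. The server can empty the system from any state, so the chain is irreducible. It is *stable* if it is positive recurrent. Its mean sojourn time is then $\bar T(\lambda)=\mathbb ES/\lambda$, with the expectation taken in steady state. Put
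$$a=\frac{k}{k-1},\qquad T^*=ka=\frac{k^2}{k-1}.$$

We first identify the best possible performance.

**Proposition III.1.** *Let $k\ge2$. Consider any mechanism with the arrivals, contacts and server rate above. Suppose that each contact or upload transfers at most one chunk, that an empty peer has nothing to give, and that a peer must receive at least $k$ chunks before leaving. In steady state, its mean sojourn time is at least $T^*-4U/\lambda$.*

**Proof:** We may assume $\mathbb ES<\infty$. Write $v=1-\alpha_0$. First chunks are received at rate $\lambda$, and later chunks at rate at least $(k-1)\lambda$. If the server supplies these at rates $U_1$ and $U_2$, then $U_1+U_2\le U$ and
$$\mathbb E[Sv(1-v)]\ge\lambda-U_1,\qquad \mathbb E[Sv^2]\ge(k-1)\lambda-U_2 .$$
Now $1\ge1-(1-av)^2=2a\,v(1-v)+(2a-a^2)v^2$, and $1<a\le2$. Multiplying by $S$ and taking expectations gives $\mathbb ES\ge ka\lambda-2aU$. ∎

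Our main result is the following.

**Theorem III.1.** *Let $U>0$.*

*(a) For all $k\ge2$, $\Theta>0$ and $\lambda>0$, the system is stable. In steady state,*
$$(\mathbb ES^2)^{1/2}\le C(\lambda+2)\log(\lambda+2),$$
*where $C$ depends only on $k$, $U$ and $\Theta$.*

*(b) For all $k\ge4$ and $\Theta>T^*$,*
$$T^*\le\liminf_{\lambda\to\infty}\bar T(\lambda)\le\limsup_{\lambda\to\infty}\bar T(\lambda)\le\Theta .$$

Part (b) rests on a property of the plain mechanism.

**Theorem III.2.** *Let $k\ge4$, $U\ge0$ and $\epsilon>0$. Consider the plain mechanism, with any rule for choosing the recipients of the server's uploads. There are $\delta,c>0$ such that the following holds for all large $\lambda$. Suppose that initially no chunk is held by more than $\delta\lambda$ peers, and that for each $j=0,\dots,k-1$ the number of peers with $j$ chunks is within $\delta\lambda$ of $a\lambda$. Then*
$$\mathbb P\big(|S(t)/\lambda-T^*|\le\epsilon\ \text{ for all }t\le e^{c\lambda}\big)\ge1-e^{-c\lambda}.$$

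Two informal remarks explain the design.

**A chunk that completes every download does not spread:** Suppose that nearly all peers hold the same $k-1$ chunks. Any other chunk of that generation makes almost every recipient leave. A chunk of a new generation keeps its recipients in the system, and its number of copies can grow exponentially.

**A well-mixed swarm protects its own diversity:** A common chunk is often offered to peers who already have it, which slows its spread. Its holders also waste more contacts and stay longer, which helps it. We will see that the first effect dominates when $(k-1)(k-2)>4$.

## IV. Proof of Theorems III.1 and III.2

The positive constants $c,C$ may change from line to line. They never depend on $\lambda$ or on the state. We often use the fact that each peer is contacted at total rate exactly 1. In a Yule process every individual gives birth at rate 1. Started from one individual, its size at time $t$ is geometric with mean $e^t$.

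### A. A Renewal Drains the System

Let $D(t)$ be the number of departures in $[0,t]$. Call a state *fresh* if no peer holds a chunk of the current generation. The difficulty in the first lemma is that older generations can still cause departures, and these could remove the few holders of the new chunks.

**Lemma IV.1.** *Let $k\ge2$ and $U>0$. There are $c,N_1>0$, depending only on $k$ and $U$, with the following property. From any fresh state with $N\ge N_1$ peers and $\lambda\log N\le N/10$, we have $\mathbb ED(2\log N)\ge cN$.*

**Proof:** Let $\delta,\epsilon$ be small constants, to be chosen below, and write $D=D(2\log N)$. We may assume $\mathbb ED\le\epsilon N$. Put $T=\log(\delta N)$, and let $\sigma$ be the first time that $S<N/2$. The variable $D$ is at most $N$ plus a Poisson variable of mean at most $N$. Hence
$$\mathbb P(\sigma\le T)\le2\epsilon,\qquad \mathbb ED^2\le(\mathbb ED\;\mathbb ED^3)^{1/2}\le C\epsilon^{1/2}N^2. \tag{1}$$

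*Step 1: carriers.* Call a chunk *new* if it is issued after time 0, and a peer *marked* if it holds a new chunk. New chunks take precedence over all others. The number $m(t)$ of marked peers is dominated by a Yule process with immigration at rate $U$. By Doob's inequality, $W=\sup_te^{-t}m(t)$ satisfies $\mathbb EW^2\le C$.

An unmarked peer becomes a *carrier* when it receives a new chunk from the server or from a carrier. It stops being one when it contacts a marked peer, is served by the server, or leaves. A carrier holds exactly one new chunk, and gives it to every unmarked peer that contacts it.

To each ring of the upload clock we attach a family. It consists of the carriers of the issued chunk and of fictitious members, called phantoms. Up to time $\sigma$, we add a phantom to the family at each of the following *losses*:

- the upload goes to a marked peer;
- a marked peer contacts a carrier of the family;
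- a carrier of the family stops being a carrier.

After $\sigma$, all members are treated as phantoms, including the founders of later families. Phantoms independently give birth to phantoms at rate 1. Every member thus gives birth at rate 1, and no family shrinks. Given the server's clocks, the family sizes are independent Yule processes.

Let $\ell$ be the expected sum of $e^{-t}$ over all losses at times $t\le T\wedge\sigma$. On average, $e^T\ell$ phantoms at time $T$ descend from these losses. We claim that
$$\ell\le C\big(\delta+\epsilon^{1/4}+N^{-1/2}\log N\big). \tag{2}$$

*Step 2: proof of (2).* Losses that involve two marked peers, or the server and a marked peer, occur at rate at most $Cm(t)^2/N$. They contribute at most $C\int_0^Te^t\,dt/N\le C\delta$. The remaining losses occur when a carrier leaves upon contacting an unmarked peer.

For a state $x$ and a peer $p$ with departure time $\tau_p$, put
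$$g_p(x)=\mathbb E_x\big[e^{-\tau_p};\ \tau_p\le\tfrac12\log N\big].$$
Suppose that $p$ becomes a carrier at time $s<\sigma$, the state just before being $x$. We show that the conditional expected contribution of $p$ to the remaining losses is at most
$$e^{-s}\big(g_p(x)+CN^{-1/2}\big). \tag{3}$$

Couple the system after time $s$ with a copy started from $x$, using the same arrivals and peer clocks. We maintain a growing set $\Delta$ of peers, initially $\{p\}$, outside which the two systems agree. Every peer served by either server is added to $\Delta$. A contact is *good* if it has the same target in both systems and this target is outside $\Delta$. In a good contact, the same chunk is chosen whenever the candidate sets agree. A peer whose contact is not good is added to $\Delta$.

The uniform choices can be coupled so that a peer present in both systems makes a good contact with probability at least $1-|\Delta|/S$. So $\Delta$ grows at rate at most $|\Delta|+2U$, and its expected size after time $t$ is at most $(1+2U)e^t$. The probability that $p$, while present in both systems, makes a contact that is not good, within time $\frac12\log N$ and no later than $\sigma$, is therefore at most $CN^{-1/2}$.

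As long as $p$ makes only good contacts with unmarked peers, it downloads the same old chunks in both systems. If it leaves through such a contact in the actual system, it leaves no later in the copy. A departure after a delay exceeding $\frac12\log N$ contributes at most $e^{-s}N^{-1/2}$. This proves (3).

A given unmarked peer becomes a carrier at rate at most $(m(s)+U)/S(s)$. By the Markov property, $\sum_pg_p$ at time $s$ is the conditional expectation of
$$\int_{(s,\,s+\frac12\log N]}e^{-(t-s)}\,dD(t).$$
Sum (3) over $p$, integrate over $s$, and exchange the integrals. The remaining losses contribute at most
$$\frac2N\,\mathbb E[(W+U)D]+CN^{-1/2}\log N .$$
Cauchy–Schwarz and (1) now give (2).

*Step 3: departures.* Consider the event that in $[0,1]$ the renewal clock is silent and the upload clock rings at least $k$ times, and that each of the first $k$ families has at least $e^{T-1}/2$ members at time $T$. Its probability is at least
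$$p_0=2^{-k}e^{-1}\,\mathbb P(\mathrm{Poisson}(U)\ge k).$$
Choose $\delta,\epsilon$ small and then $N_1$ large. By (1), (2), Markov's inequality and a Poisson tail bound, the following hold together at time $T$ with probability at least $p_0/2$:

- each of $k$ chunks of one generation has at least $\delta N/(4e)$ carriers;
- at least $N/4$ peers are unmarked;
- $S\le2N$.

In such a state, fix an unmarked peer $p$ and carriers $q_1,\dots,q_k$ of these chunks. Consider the following event in the next unit of time. At most $N$ peers arrive, the upload clock and the clocks of the $q_i$ are silent, and the clock of $p$ rings exactly $k$ times, with targets $q_1,\dots,q_k$. This event has probability at least $c(3N)^{-k}$, and it makes $p$ leave.

For different choices of $(q_1,\dots,q_k)$ these events are disjoint. Hence $p$ leaves with probability at least $c\delta^k$. Summing over $p$ gives $\mathbb ED(T+1)\ge cp_0\delta^kN$. ∎

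Put $N_0=C_0(\lambda+2)\log(\lambda+2)$. By taking $C_0$ large, we make $\lambda\log N/N$ as small as we wish for all $\lambda$ and all $N\ge N_0$.

**Lemma IV.2.** *If $C_0$ is large enough, then $\mathbb ED(3\log N)\ge cN$ from every state with $N\ge N_0$ peers. The constant $c$ does not depend on $C_0$.*

**Proof:** Let $t_*=8\Theta+2$, and let $\sigma$ be the first time that $S\notin[N/2,2N]$. More than $N$ peers arrive by time $t_*$ with probability at most $1/4$. So if $\mathbb P(\sigma\le t_*)\ge1/2$, then $\mathbb ED(t_*)\ge N/8$ and we are done.

Otherwise, $\mathbb E(\sigma\wedge t_*)\ge4\Theta+1$. In a calm state before $\sigma$, empty peers obtain their first chunk at rate at least $N/(2\Theta)$. The expected number of such events by time $t_*$ is at most $N+\lambda t_*\le2N$. The expected calm time before $\sigma\wedge t_*$ is thus at most $4\Theta$.

It follows that the number of renewals before $\sigma\wedge t_*$ has mean at least 1. Its second moment is at most $t_*+t_*^2$, so it is positive with probability at least $1/(t_*+t_*^2)$. The state at the first renewal is fresh. Apply Lemma IV.1 there, noting that $t_*+2\log(2N)\le3\log N$. ∎

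**Proof of Theorem III.1(a):** Start from $N\ge N_0$ peers, and let $K$ and $D$ be the numbers of arrivals and departures by time $3\log N$. Then $(N+K-D)^3\le(N+K)^3-N^2D$. For $C_0$ large, Lemma IV.2 bounds the expectation of the right side by $(1-c)N^3$.

Now start from the empty state. Put $t_0=0$ and $t_{i+1}=t_i+3\log\bar S_i$, where $\bar S_i=\max(S(t_i),N_0)$. We obtain
$$\mathbb ES(t_{i+1})^3\le(1-c)\,\mathbb ES(t_i)^3+CN_0^3,$$
and so $\mathbb E\bar S_i^3\le CN_0^3$ for all $i$. Since $(\log x)/x$ decreases for $x\ge N_0$,
$$\mathbb E\int_{t_i}^{t_{i+1}}S^2\,dt\le C\,\mathbb E[\bar S_i^2\log\bar S_i]\le CN_0^2\log N_0 .$$
As $t_i\ge3i\log N_0$, it follows that
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb ES(s)^2\,ds\le CN_0^2. \tag{4}$$

A state with $S$ peers is empty one time unit later if, in that unit, there is no arrival, no renewal ring, and at least $kS$ upload rings. Together with (4), this shows that the time-averaged probability of the empty state stays bounded away from zero. The chain is therefore positive recurrent, and (4) bounds its stationary second moment. ∎

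### B. The Mean-Field Equations Preserve Diversity

From now on $k\ge4$. We first study one generation, with no server and any finite set of chunks. For a set $A$ of at most $k-1$ chunks, $x_A\ge0$ stands for the number of peers holding exactly $A$, divided by $\lambda$. Write
$$n_j=\sum_{|A|=j}x_A,\qquad n=\sum_jn_j,\qquad H=n-n_0,\qquad b=H/n .$$
The mean-field equations $\dot x=F(x)$ state that, for every function $f$ that vanishes on sets of size $k$,
$$\frac d{dt}\sum_Ax_Af(A)=f(\emptyset)+\frac1n\sum_{A,B}x_Ax_B\,\nabla_Bf(A). \tag{5}$$
Here $\nabla_Bf(A)$ is the average of $f(A\cup\{i\})-f(A)$ over $i\in B\setminus A$, and is zero if $B\subseteq A$.

In this subsection, constants depend only on $k$ unless stated otherwise. They never depend on the number of chunks. Differential inequalities hold almost everywhere. Put
$$\Lambda=2(k-1)|n_0-a|+\sum_{j=1}^{k-1}(k-j)|n_j-a| .$$

**Lemma IV.3.** *Suppose that*
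$$\dot n_0=1-bn_0+\varepsilon_0,\qquad \dot n_j=b(n_{j-1}-n_j)+\varepsilon_j\quad(1\le j<k). \tag{6}$$
*Whenever $H\ge5/2$, we have $\dot\Lambda\le-b\Lambda/(5k)+2k\sum_j|\varepsilon_j|$.*

**Proof:** Let $d_j=n_j-a$, and let $\bar d$ be the average of $d_1,\dots,d_{k-1}$. Then $1-bn_0=b\,(-d_0+(d_0-\bar d)/H)$. The terms with $j\ge1$ telescope, and we get
$$\dot\Lambda\le-b\Big(1-\frac2H\Big)\Big((k-1)|d_0|+\sum_{j\ge1}|d_j|\Big)+2k\sum_j|\varepsilon_j| .$$
The second parenthesis is at least $\Lambda/k$. ∎

To measure the abundance of a chunk, we weight each copy by the number of uploads it can still expect in a well-mixed swarm. Let $w_j=\sum_{l=j}^{k-1}1/l$, so that $w_k=0$. With sums over $1\le j\le k-1$,
$$\sum_jw_j=k-1,\qquad \mu:=\sum_jjw_{j+1}=\frac{(k-1)(k-2)}4 .$$
Put $\omega=\sum_jjw_j$. For a chunk $i$, define
$$y_{ij}=\sum_{A\ni i,\ |A|=j}x_A,\qquad s_i=\sum_j\frac{y_{ij}}j,\qquad u_i=\frac1\omega\sum_jw_jy_{ij},$$
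and let $P=\max_iu_i$. The next lemma shows that, up to a small error, the more common of two chunks grows more slowly.

**Lemma IV.4.** *There are $\kappa,\gamma,\eta_0>0$ with the following property. Let $\eta\le\eta_0$, and let a solution of (5) satisfy $\Lambda,P\le\eta$ on $[0,t_1]$. On this interval, chunks with $u_i(0)=0$ remain absent, and all other chunks satisfy*
$$\frac{\dot u_i}{u_i}=\phi(t)-\kappa u_i+O(\eta P+e^{-\gamma t}), \tag{7}$$
*where $\phi(t)$ does not depend on $i$.*

**Proof:** *Step 1: an exact identity.* Taking $f(A)=w_{|A|}\mathbf 1\{i\in A\}$ in (5) gives
$$\omega n\,\dot u_i=\beta s_i-s_i\sum_jw_{j+1}y_{ij}+J_i+J_i', \tag{8}$$
where $\beta=\sum_{j=0}^{k-1}w_{j+1}n_j-H$ and
$$J_i=\sum_{A\not\ni i,\ B\ni i}x_Ax_B\,w_{|A|+1}\Big(\frac1{|B\setminus A|}-\frac1{|B|}\Big),\qquad J_i'=\sum_{A\ni i}\frac{x_A}{|A|}\sum_{\emptyset\ne B\subseteq A}x_B .$$
Since $\beta=0$ when every $n_j$ equals $a$, we have $\beta=O(\Lambda)$. The sets that meet a given set have total mass $O(P)$, so
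$$\sum_{A\cap B\ne\emptyset,\ i\in A\cup B}x_Ax_B=O(Pu_i). \tag{9}$$
Hence $|\dot u_i|\le C\eta u_i$. In particular, absent chunks remain absent.

We fix a small $\gamma$, subject to the conditions below, and then choose $\eta_0$ with $C\eta_0\le\gamma$. For $s\le t$ this gives
$$u_i(s)\le e^{\gamma(t-s)}u_i(t),\qquad P(s)\le e^{\gamma(t-s)}P(t). \tag{10}$$
Equations (6) hold with $\varepsilon_j=O(P)$. By Lemma IV.3,
$$\dot\Lambda\le-\Lambda/(10k)+CP. \tag{11}$$
If $2\gamma\le1/(10k)$, then (10) and (11) give $\beta=O(P+e^{-\gamma t})$. Write $\eta_t=\eta+e^{-\gamma t}$.

*Step 2: single chunks.* Compute (5) as if $A$ and $B$ were always disjoint, and bound the error by (9). With $y_{i0}=0$,
$$\dot y_{ij}=b(y_{i,j-1}-y_{ij})+\frac{n_{j-1}s_i}n+O(Pu_i)=(\mathcal Ly_i)_j+O(\eta u_i),$$
where
$$(\mathcal Ly)_j=\frac1a\Big(y_{j-1}-y_j+\frac1{k-1}\sum_l\frac{y_l}l\Big).$$
The matrix $\mathcal L$ has positive off-diagonal entries, right null vector $(j)_j$ and left null vector $w=(w_j)_j$. By the Perron–Frobenius theorem, $e^{t\mathcal L}$ has norm at most $Ce^{-2\gamma t}$ on $w^\perp$, provided $\gamma$ is small.

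The vector $v=(y_{ij}-ju_i)_j$ lies in $w^\perp$ and satisfies $\dot v=\mathcal Lv+O(\eta u_i)$. Variation of constants and (10) give
$$y_{ij}=ju_i+O(\eta_tu_i),\qquad s_i=(k-1)u_i+O(\eta_tu_i). \tag{12}$$

*Step 3: pairs of chunks.* For $l\ne i$, let $z_{ilj}$ be the mass of the sets of size $j$ that contain both $i$ and $l$. In the same way,
$$\dot z_{ilj}=b(z_{il,j-1}-z_{ilj})+\frac{y_{i,j-1}s_l+y_{l,j-1}s_i}n+e_{ilj}.$$
Here $\sum_l|e_{ilj}|=O(Pu_i)$, because each pair $(A,B)$ in (9) contributes to at most $2k$ values of $l$. By (12), the fraction equals $2(j-1)u_iu_l/a^2+O(\eta_tu_iu_l)$. Also $\sum_lu_l=O(1)$. Therefore the quantities
$$\chi_{ij}=\sum_{l\ne i}\Big|z_{ilj}-\frac{j(j-1)}a\,u_iu_l\Big|$$
satisfy $\chi_{i1}=0$, $\chi_{ij}(0)=O(u_i(0))$ and
$$\dot\chi_{ij}\le(\chi_{i,j-1}-\chi_{ij})/a+C\eta_tu_i\qquad(j\ge2).$$
Since $2\gamma<1/a$, induction on $j$ and (10) give
$$\chi_{ij}=O(\eta_tu_i). \tag{13}$$
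In particular, the sets that contain two given chunks have mass $O(\eta_tP)$.

*Step 4: substitution.* By the last remark, the terms of $J_i$ with $|A\cap B|\ge2$ and the terms of $J_i'$ with $|B|\ge2$ sum to $O(\eta_tPu_i)$. Up to errors of this order, and with $Q=\sum_lu_l^2$, equations (12) and (13) give
$$J_i=\sum_{j\ge2}\sum_{l\ne i}\frac{z_{ilj}}{j(j-1)}\sum_{j'}w_{j'+1}y_{lj'}=\frac{(k-2)\mu}a\,u_iQ,$$
$$J_i'=s_iy_{i1}+\sum_{j\ge2}\sum_{l\ne i}\frac{z_{ilj}}j\,y_{l1}=(k-1)u_i^2+\frac{2\mu}a\,u_iQ .$$
To the same accuracy, the second term of (8) is $-(k-1)\mu u_i^2$. Using (12) and the bound on $\beta$ for the first term, we obtain
$$\omega n\,\frac{\dot u_i}{u_i}=(k-1)\beta+\frac{k\mu}aQ-(k-1)(\mu-1)u_i+O(\eta P+e^{-\gamma t}).$$
The first two terms on the right do not depend on $i$, and $n=T^*+O(\eta)$. This is (7), with
$$\kappa=\frac{k-1}{\omega T^*}\Big(\frac{(k-1)(k-2)}4-1\Big), \tag{14}$$
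which is positive for $k\ge4$. ∎

The error in (7) is too large to compare chunks of nearly equal abundance. We compare the most common chunk with a suitable lower level instead. For an integer $M$, define
$$\theta=\min_{|I|<M}\ \frac1{M-|I|}\sum_{l\notin I}u_l,$$
where $I$ ranges over sets of chunks. When $\Lambda$ is small, $\sum_lu_l=\omega^{-1}\sum_jjw_jn_j$ lies in $[1,2]$. Then
$$\theta\le2/M,\qquad\text{and}\qquad P\le1/M\ \text{ implies }\ \theta\ge1/M. \tag{15}$$

**Lemma IV.5.** *For every small enough $\eta$ there are $M$ and $T_1$, depending only on $k$ and $\eta$, with the following property. Suppose that a solution of (5) initially satisfies*
$$\Lambda\le\eta/2,\qquad P\le3\theta. \tag{16}$$
*Then $\Lambda,P\le\eta/2$ at all times. At time $T_1$, we have $\Lambda\le\eta/4$, $P\le2\theta$ and $\theta\ge1/(2M)$.*

**Proof:** If $I$ attains the minimum that defines $\theta$, then $u_l\le\theta$ for every $l\notin I$. This is immediate when $|I|=M-1$, and otherwise follows by comparison with $I\cup\{l\}$. So $\dot\theta/\theta$ is a weighted average of the growth rates of chunks with $u_l\le\theta$.

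Initially $P\le6/M$, which is less than $\eta$ for large $M$. Work up to the first time that $\Lambda$ or $P$ reaches $\eta$. Let $\psi=\max(0,\log(P/2\theta))$. When $\psi>0$, (15) gives $P>1/M$, and (7) gives
$$\dot\psi\le-\kappa(P-\theta)+C\eta P+Ce^{-\gamma t}\le-\frac\kappa{4M}+Ce^{-\gamma t},$$
provided $C\eta\le\kappa/4$. Thus $\psi$ is bounded by a constant that depends only on $k$. Moreover, it vanishes from some time on, and this time depends only on $k$ and $M$.

In particular $P\le C/M$. For $M$ large, this keeps $P\le\eta/2$. By (11), it also keeps $\Lambda\le\eta/2$ and brings $\Lambda$ below $\eta/4$ in bounded time. So neither quantity ever reaches $\eta$. Finally, $P\le2\theta$ and (15) imply $\theta\ge1/(2M)$. ∎

### C. The Random System Stays Calm

We return to the random system. Let $X_A$ be the number of peers whose set of chunks *of the current generation* is $A$, divided by $\lambda$. We define $n_j,n,H,b,\Lambda,P,\theta$ from $X$ as above.

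A peer is a *holder* if it has a current chunk, and *stale* if it is neither empty nor a holder. Let $E$ and $G$ be the numbers of empty and stale peers, divided by $\lambda$. Thus $n_0=E+G$, and $H$ is the mass of the holders. A holder is *mixed* if it also has an older chunk. Give weight $k-j$ to a mixed holder with $j$ current chunks, and let $Y$ be the total weight divided by $\lambda$. Put $R=Y+6kG$.

Arrivals and contacts give $G$ and $Y$ drifts at most
$$G(1-2b)\qquad\text{and}\qquad 2kG-\Big(\frac bk-\frac{CP}n\Big)Y, \tag{17}$$
respectively. For the first bound, an empty peer becomes stale by contacting a stale peer, and a stale peer becomes a holder by contacting a holder.

For the second bound, a mixed holder is created in one of two ways. One is a contact between a holder and a stale peer, in either direction. The other is a contact to a mixed holder by a peer who already has all its current chunks, which each mixed holder receives at rate $O(P/n)$. Each mixed holder also downloads a current chunk, and so loses one unit of weight, at rate at least $b-CP/n$.

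**Lemma IV.6.** *Let $\Theta>T^*$ and $\epsilon>0$, and let the server choose its recipients by any rule. There are $\delta,\xi,c>0$ such that the following holds for large $\lambda$. If $\Lambda,P\le\delta$ initially, then with probability at least $1-e^{-c\lambda}-R(0)/\xi$ the system is calm and satisfies $|S/\lambda-T^*|\le\epsilon$ throughout $[0,e^{c\lambda}]$.*

**Proof:** Choose $\eta$ small, take $M,T_1$ from Lemma IV.5, and put $\delta=\min(\eta/2,1/M)$. By (15), the initial state satisfies (16). We choose $\xi\le\eta$ last. Let $\sigma$ be the first time that $\Lambda>\eta$, $P>\eta$ or $R>\xi$.

Before $\sigma$, we have $|n-T^*|\le\eta\le\epsilon$ and $\alpha_0=1/k+O(\eta)$. Since $\frac1k(1-\frac1k)=1/T^*>1/\Theta$, the system is calm and no renewal occurs. Also $b\ge2/3$, and uploads never increase $R$. By (17), $R(t\wedge\sigma)$ is a supermartingale. It exceeds $\xi$ with probability at most $R(0)/\xi$.

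We now compare $X$ with the solution $x$ of (5) started from $X(0)$, on $[0,T_1\wedge\sigma]$. Current chunks have precedence, so arrivals and transfers of current chunks give $X$ exactly the drift $F(X)$. The only other events that change $X$ are server uploads and departures through older generations. Their total rate is at most $U+\lambda R\le2\xi\lambda$. With probability $1-e^{-c\lambda}$, at most $3\xi T_1\lambda$ of them occur. We may therefore fix in advance a set of $O(\lambda)$ labels for all the chunks involved.

For $|I|\le j\le k-1$, let $f_{I,j}(A)=\mathbf 1\{I\subseteq A,\ |A|=j\}$, and define
$$\|x\|=\max_{I,j}\Big|\sum_Ax_Af_{I,j}(A)\Big| .$$
For fixed $B$, the quantity $\nabla_Bf_{I,j}(A)$ is bounded by 1 and depends only on $|A|$ and $A\cap(I\cup B)$. By inclusion–exclusion, it is a linear combination of the functions $f_{I',j'}(A)$, with total absolute coefficient bounded in terms of $k$. The same holds as a function of $B$ for fixed $A$, since it then depends only on $|B|$ and $B\cap(I\cup A)$. Hence $F$ is Lipschitz in this norm on $\{x\ge0:\ 1\le n\le2T^*\}$, with a constant that depends only on $k$.

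There are polynomially many functions $f_{I,j}$ in $\lambda$. For each of them, the martingale associated with arrivals and transfers has jumps of size at most $1/\lambda$, at total rate $O(\lambda)$. By Bernstein's inequality for martingales and a union bound, all these martingales stay within $\xi T_1$ of zero with probability $1-e^{-c\lambda}$. Gronwall's inequality then gives
$$\sup_{t\le T_1\wedge\sigma}\|X(t)-x(t)\|\le4\xi T_1e^{CT_1}.$$

The functions $\Lambda$, $P$ and $\theta$ are Lipschitz in this norm, with constants that depend only on $k$ and $M$. For $\theta$, write $\sum_{l\notin I}u_l=\omega^{-1}\sum_jjw_jn_j-\sum_{l\in I}u_l$. Choose $\xi$ small. By Lemma IV.5, outside an event of probability $e^{-c\lambda}$, either $R(\sigma\wedge T_1)>\xi$, or else $\sigma>T_1$ and $X(T_1)$ satisfies (16) again. Repeat this over $\lceil e^{c\lambda/2}\rceil$ intervals, take a union bound, and decrease $c$. ∎

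**Proof of Theorem III.2:** Fix any $\Theta>T^*$. Our mechanism agrees with the plain one as long as the system is calm. Apply Lemma IV.6 with $R(0)=0$, decreasing $\delta$ by a factor that depends on $k$. ∎

### D. Returning to the Calm Regime

Let $\mathcal C$ be the set of congested states with $S\le\lambda\log^3\lambda$. Calm periods are exponentially long, so it is enough to start one with a probability that is not exponentially small.

**Lemma IV.7.** *Let $U>0$ and $\delta>0$. Uniformly over initial states in $\mathcal C$, with probability at least $e^{-o(\lambda)}$ the system reaches a state with $\Lambda,P,R\le\delta$ by time $\lambda$.*

**Proof:** *Step 1: seeding.* Let $L=\lceil\lambda/\log^2\lambda\rceil$. Prescribe the next $2L+1$ events: first a renewal, and then, $L$ times, an arrival followed by an upload to the peer who just arrived. For large $\lambda$, each has conditional probability at least $\lambda^{-5}$. The sequence therefore has probability $e^{-O(\lambda/\log\lambda)}$. Given the sequence, it takes time at most 1 with probability at least $1/2$.

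Reset time to 0 at the end of the sequence, and put $T=\sqrt{\log\lambda}$. Condition on both server clocks being silent in $[0,T]$, which costs a factor $e^{-(U+1)T}$. We show that the conclusion then holds at time $T$ with probability $1-o(1)$.

*Step 2: removing the noise.* With probability $1-o(1)$, the following hold throughout $[0,T]$.

- $n\le2\log^3\lambda$, by counting arrivals.
- $H\ge Le^{-T}/(2\lambda)=\lambda^{-o(1)}$, because each initial holder makes no contact with probability $e^{-T}$.
- No current chunk has more than $\sqrt\lambda$ copies, by comparison with a Yule process and a union bound. Thus $P=O(\lambda^{-1/2})$.

The chunks of $p$ and $q$ determine whether $p$ would leave upon contacting $q$. Let $\Pi$ count the pairs $(p,q)$ in which $p$ is a holder, $q$ is nonempty, and $p$ would *not* leave. Let $\Gamma$ count the pairs of stale peers in which $p$ *would* leave. Divide both counts by $\lambda^2$.

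The processes $E,G,H,n_j,Y,\Pi$ have jumps of size at most $\lambda^{-1+o(1)}$, at rate at most $\lambda^{1+o(1)}$. By Doob's inequality, with probability $1-o(1)$ each stays within $\lambda^{-1/3}$ of its initial value plus its integrated drift. We replace each process by this absolutely continuous function.

All our variables are at most $\lambda^{o(1)}$, and all denominators below are at least $\lambda^{-o(1)}$. So this replacement, and the terms that involve $P$, cause additive errors of at most $\lambda^{-1/3+o(1)}$ in the relations below. We omit these errors. They integrate to $o(1)$ over $[0,T]$. Each inequality that we integrate has a right side that is nonincreasing in its own variable, so they change the conclusions only by $o(1)$.

*Step 3: the new generation takes over.* Put $V=G+H$ and $\nu=V/n$. Then
$$\dot G=\frac{G(E-H)-\Gamma}n,\qquad \dot H=\frac{H(E-H)+\Pi}n,$$
$$\dot\Pi\ge\frac Hn\big((E+G)V-\Gamma\big)-2\nu\Pi .$$
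To see the last inequality, note that a pair counted by $\Pi$ can be lost only when one of its members downloads, and each does so at rate at most $\nu$. Each empty or stale peer $p$ becomes a holder at rate $H/n$. It then has one current chunk, and a second one would not make it leave. So it forms a counted pair with every nonempty $q$, unless $(p,q)$ was counted by $\Gamma$ or $q$ holds the same current chunk. The latter case is among the omitted errors.

Let $r=G/H$ and $\pi=\Pi/(HV)$. Using $\dot H/H\le(E+G)/n$ and $\dot V/V\le E/n$, we find
$$\dot r=-r\nu\pi-\frac\Gamma{nH},\qquad \dot\pi\ge\frac En(1-2\pi)+\frac Gn-\frac\Gamma{nV}-3\nu\pi .$$
Define $\Psi=r\exp(-\frac13\min(\pi,\frac12))$, so that $\Psi\le r\le2\Psi$. When $\pi<1/2$, the relations above and $r/V\le1/H$ give $\dot r-r\dot\pi/3\le-rG/(3n)$. When $\pi\ge1/2$, they give $\dot r\le-r\nu/2\le-rG/(3n)$. Since $G/n=\nu r/(1+r)$, in both cases
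$$\dot\Psi\le-\frac\nu3\,\frac{\Psi^2}{1+\Psi}. \tag{18}$$

Use the clock $\tau=\int_0^t\nu\,ds$. A departure requires a contact between two nonempty peers, so $\dot V/V\ge1-2\nu$. As $V(0)\ge\log^{-2}\lambda$ and $V(T)\le2\log^3\lambda$, integration gives
$$\tau(T)\ge T/2-O(\log\log\lambda). \tag{19}$$
Fix a small constant $\zeta>0$. Initially $\Psi\le\log^5\lambda$. By (18), after a $\tau$-time $O(\log\log\lambda)$ we have $r\le\zeta$, and this remains true up to time $T$.

*Step 4: relaxation.* Suppose that $r\le\zeta$. A peer leaves through an older generation only by contacting a stale peer, or a holder whose current chunks it already has. The first happens at rate $G/n\le\zeta b$, and the second is among the omitted errors. Hence (6) holds with $|\varepsilon_j|\le\zeta bn_j$.

We now use the clock $\int b\,dt$, which runs at least half as fast as $\tau$, and denote derivatives in this clock by primes. We have
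$$n_0'\ge1-(1+\zeta)n_0,\qquad n_j'\ge n_{j-1}-(1+\zeta)n_j .$$
If $\zeta$ is small, then after a bounded time in this clock every $n_j$ remains at least $5/6$. So $H\ge5/2$. Lemma IV.3 and $n\le T^*+\Lambda$ give
$$\Lambda'\le-\frac\Lambda{5k}+2k\zeta(T^*+\Lambda).$$
After a further time $O(\log\log\lambda)$, we have $\Lambda\le C\zeta$, and hence $G\le\zeta H\le C\zeta$. By (17), $Y'\le C\zeta-Y/k$ from then on, so $Y\le C\zeta$ after a further bounded time. Here $C$ depends only on $k$.

By (19), all these stages end before time $T$ when $\lambda$ is large. Taking $\zeta$ small completes the proof. ∎

**Proof of Theorem III.1(b):** The lower bound is Proposition III.1. For the upper bound, take $\delta,\xi,c$ from Lemma IV.6, and apply Lemma IV.7 with $\min(\delta,\xi/2)$. By the strong Markov property, from every state in $\mathcal C$ the system is calm throughout $[\lambda,e^{c\lambda}]$ with probability at least $p_\lambda=e^{-o(\lambda)}$.

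Consider the stationary system. For each integer $0\le i\le e^{c\lambda}/\lambda$, consider the event that the state is in $\mathcal C$ at time $i\lambda$ and is calm throughout $[(i+1)\lambda,\ i\lambda+e^{c\lambda}]$. These events are disjoint, and each has probability at least $p_\lambda\mathbb P(\mathcal C)$. Hence
$$\mathbb P(\mathcal C)\le\lambda e^{-c\lambda}/p_\lambda\le e^{-c\lambda/2}$$
for large $\lambda$.

We split $\mathbb ES$ into three parts. First chunks are obtained at rate $\lambda$, so the calm states contribute
$$\mathbb E[S;\text{ calm}]\le\Theta\,\mathbb E[S\alpha_0(1-\alpha_0)]\le\Theta\lambda .$$
The states in $\mathcal C$ contribute at most $e^{-c\lambda/2}\lambda\log^3\lambda$. By part (a), the remaining states contribute at most $\mathbb ES^2/(\lambda\log^3\lambda)=O(\lambda/\log\lambda)$. Therefore $\bar T(\lambda)\le\Theta+O(1/\log\lambda)$. ∎

## V. Practical Considerations

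### A. Important Observations

The exponential scale in Theorem III.2 is the right one. In each unit of time, with probability at least $e^{-C\lambda}$, the server is silent and more than $(T^*+\epsilon)\lambda$ peers arrive and make no contact. So with high probability the population leaves the stated range by time $e^{2C\lambda}$.

The condition $k\ge4$ matches a change of sign: the coefficient (14) is negative for $k=2$ and $k=3$. For $k=2$ this agrees with the unstable equilibrium found in [4]. For these two values we prove only stability and the logarithmic bound. The long quiet period reported in [1] was observed at $k=5$.

A renewal has a cost. Peers who are present may download more than $k$ chunks, and this cost is included in $\bar T(\lambda)$. Our peers are greedy in the sense of [1]. Their preference for the latest generation is a convention of the protocol, and we do not claim that it is a best response for each peer.

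The results are asymptotic, and we have run no simulations. Lemma IV.7 uses a very unlikely burst of the server's Poisson clock. This suffices for the limit, but it gives no useful estimate of the load at which the limit is approached.

### B. Algorithm Design

Generations can be built as in [13]. At each renewal, the server draws a new key and encrypts the file. It encodes the ciphertext so that any $k$ coded fragments recover it. To each fragment it attaches a share of the key, under Shamir's scheme [12] with threshold $k$.

Any $k$ chunks of one generation then yield both the key and the ciphertext. With fewer than $k$ shares from each generation, a peer would have to break the encryption to read the file. A chunk consists of a $k$-th of the ciphertext, one key share and an identifier. Our model ignores these headers, treats chunks as indivisible, and takes the supply of chunks to be unlimited.

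For stability, the server needs only its two clocks and a way to reach a random peer. For the sharper delay bound, it also needs the number of peers and the number of empty peers. Renewals need not be announced, since peers read the generation numbers on the chunks that they are offered.

## VI. Conclusion

In the random contact model, a server that renews its fountain code stabilizes greedy peers at every load with a fixed number $k\ge2$ of chunks, provided the peers prefer the latest generation. For $k\ge4$, the plain fountain swarm has a well-mixed regime that lasts exponentially long. Renewing only under congestion then brings the heavy-load sojourn time as close as desired to the optimum $k^2/(k-1)$.

We leave open whether blind renewal already gives a bounded sojourn time, what the best delay is for greedy peers when $k$ is 2 or 3, and how quickly the system typically recovers after a renewal.

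## References

[1] C. Westphal, "A stable fountain code mechanism for peer-to-peer content distribution," arXiv:1401.5099, 2014.

[2] B. Hajek and J. Zhu, "The missing piece syndrome in peer-to-peer communication," *Stochastic Systems*, vol. 1, no. 2, pp. 246–273, 2011.

[3] F. Mathieu and J. Reynier, "Missing piece issue and upload strategies in flashcrowds and P2P-assisted filesharing," in *Proc. AICT/ICIW*, 2006.

[4] I. Norros, H. Reittu, and T. Eirola, "On the stability of two-chunk file-sharing systems," *Queueing Systems*, vol. 67, 2011.

[5] J. Zhu and B. Hajek, "Stability of a peer-to-peer communication system," *IEEE Transactions on Information Theory*, vol. 58, 2012.

[6] B. Oğuz, V. Anantharam, and I. Norros, "Stable, scalable, decentralized P2P file sharing with non-altruistic peers," arXiv:1107.3166, 2011.

[7] O. Bilgen and A. B. Wagner, "A new stable peer-to-peer protocol with non-persistent peers," arXiv:1708.09087, 2017.

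[8] V. Reddyvari, P. Parag, and S. Shakkottai, "Mode-suppression: A simple, stable and scalable chunk-sharing algorithm for P2P networks," arXiv:1904.04191, 2019.

[9] N. Khan, M. Moharrami, and V. Subramanian, "Rarest-first with probabilistic-mode-suppression," arXiv:2211.00213, 2022.

[10] E. de Souza e Silva, R. M. M. Leão, D. S. Menasché, and D. Towsley, "On the scalability of P2P swarming systems," *Computer Networks*, vol. 151, pp. 93–113, 2019.

[11] L. Massoulié and M. Vojnović, "Coupon replication systems," in *Proc. ACM SIGMETRICS*, 2005.

[12] A. Shamir, "How to share a secret," *Communications of the ACM*, vol. 22, 1979.

[13] H. Krawczyk, "Secret sharing made short," in *Proc. CRYPTO*, 1993.

[14] S. Sanghavi, B. Hajek, and L. Massoulié, "Gossiping with multiple messages," *IEEE Transactions on Information Theory*, vol. 53, 2007.

[15] T. Bonald, L. Massoulié, F. Mathieu, D. Perino, and A. Twigg, "Epidemic live streaming: Optimal performance trade-offs," in *Proc. ACM SIGMETRICS*, 2008.

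[16] T. G. Kurtz, "Solutions of ordinary differential equations as limits of pure jump Markov processes," *Journal of Applied Probability*, vol. 7, 1970.

[17] R. A. Fisher, *The Genetical Theory of Natural Selection*. Clarendon Press, 1930.
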